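# How Far Must the Contamination Be? Minimax Label Shift Quantification and the Limits of Feature Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution feature matching (DFM) estimates class proportions under label shift. It is expected to tolerate an unknown contaminating class that lies far from the source classes, and we determine how far. On $[0,1]^d$, with $n$ points per sample and a contamination at distance $\gamma$ up to a mass $\eta$, we find the minimax error up to constant factors, for all $n,\gamma,\eta$. For $\eta=0$, consistent estimation is possible exactly when $\gamma\gg n^{-3/(2d)}$, even at distances where contaminated points cannot be identified individually. In contrast, DFM with any fixed feature map fails once $\gamma^d$ is small compared with $\eta+1/n$, and this threshold is attained. In high dimension the gap is exponential. If the contamination has cosine similarity at most $-\tau$ with the source, then $O(1/\tau)$ points suffice, whereas the best feature map of constant norm needs $e^{\Theta(1/\sqrt\tau)}$ and the Gaussian kernel needs $e^{\Theta(1/\tau)}$.

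## 1 Introduction

Quantification is the task of estimating the class proportions of an unlabelled target sample from labelled source data. The target often contains a class that is absent from the source, and this class may carry a substantial share of the mass.

Formally, let $P_1,\dots,P_c$ be the source classes on a metric space $\mathcal X$. We observe $n$ independent points from each $P_i$ and from the target
$$Q=\sum_{i=1}^c\alpha_i^*P_i+\alpha_0^*Q_0. \tag{CLS}$$
All these distributions are unknown. The goal is to estimate $\alpha^*=(\alpha_1^*,\dots,\alpha^*_c)$ in $\Delta=\{\alpha\ge0:\sum_i\alpha_i\le1\}$.

Feature maps are Borel maps into separable Hilbert spaces. We write $\Psi(P)=\int\Psi\,dP$ and $P_u=\sum_iu_iP_i$, and hats denote empirical measures. Dussap, Blanchard and Chérief-Abdellatif [1] introduced the *soft-DFM* estimator
$$\hat\alpha_\Psi\in\arg\min_{\alpha\in\Delta}\|\Psi(\hat P_\alpha)-\Psi(\hat Q)\|^2,$$
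which covers versions of kernel mean matching and of black-box shift estimation. Their Corollary 1 bounds its bias through the projection of $\Psi(Q_0)$ on the span of the $\Psi(P_i)$. They infer that a Gaussian kernel should resist a contamination whose mass lies mostly far from the source. In their experiments it resists a distant new class, but not a nearby one.

We ask how large the distance must be, both for DFM and for arbitrary estimators. Separation is measured by a distance $\gamma$ and an exceptional mass $\eta$: there are Borel sets $E,E_0$ with
$$\operatorname{dist}(E,E_0)\ge\gamma,\qquad \max_iP_i(\mathcal X\setminus E)\le\eta,\qquad \alpha_0^*Q_0(\mathcal X\setminus E_0)\le\eta. \tag{Sep}$$
The sets are unknown, and $\alpha_0^*$ need not be small. As in [1], a known map $\Phi$ with $\|\Phi\|\le1$ distinguishes the source classes from each other:
$$\|\Phi(P_u)\|^2\ge\lambda\|u\|^2\quad\text{for all }u\in\mathbb R^c. \tag{Id}$$
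Nothing is assumed about $\Phi(Q_0)$. Taking suprema over all instances satisfying these three conditions, define
$$\mathcal R^*=\inf_{\hat\alpha}\sup\mathbb E\|\hat\alpha-\alpha^*\|,\qquad \mathcal R(\Psi)=\sup\mathbb E\|\hat\alpha_\Psi-\alpha^*\|.$$
If the DFM minimiser is not unique, the worst one is counted. The map $\Psi$ may differ from $\Phi$ and may depend on $n,\gamma,\eta$, but not on the data.

### 1.1 Related literature

Without quantitative separation, the convergence of mixture proportion estimators can be arbitrarily slow [2]. Parametric rates hold under an anchor set condition [3] or under kernel separability [4]. Their constants depend on an anchor mass or a kernel margin, and the optimal dependence on the distance is not determined there. Multiclass versions are studied in [5,6]. Lecestre [7] proves robustness of maximum likelihood to arbitrary $Q_0$, with an error term $\sqrt{\alpha_0^*}$ that requires the contamination to be rare.

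Several of our tools come from distribution testing. Testing equality of two distributions on $N$ points takes $N^{2/3}$ samples, because shared heavy points mask collisions between light ones [8,9]. Down-weighting heavy points with a pilot sample is the flattening method of [10]. In [11], collisions are used to fit a mixture all of whose components can be sampled. The cost of tolerating a mass $\eta$ in testing is found in [12], up to a logarithmic factor. We also use the duality between moment matching and polynomial approximation [12,13], and Laguerre polynomials in the spirit of [14]. These works do not give our rates, since here an unsampled component has constant mass and (CLS) must hold exactly.

The high-dimensional lower bound averages kernels over rotations, as is done for halfspace learning in [15].

### 1.2 Contributions of the paper

1. Section 2 constructs an estimator from weighted collisions between source and target points. Theorem 1 shows that it is minimax in $(n,\gamma,\eta)$, with no logarithmic gap.
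2. Theorem 2 finds the critical distance for the best fixed feature map, which is polynomially larger than necessary.
3. Theorem 3 shows that the loss becomes exponential in high dimension, and determines the order of the exponent.

## 2 Weighted collision matching

Let $\mathcal X=[0,1]^d$, partitioned into $N\asymp\gamma^{-d}$ cells of diameter less than $\gamma$. Put
$$\varepsilon=\eta+n^{-1/2},\qquad L=\lfloor\log_3(\varepsilon\sqrt n)\rfloor,\qquad g(k)=\frac{1+(-1)^k\binom{L}{k+1}}{k+1}.$$
Note that $L+1\asymp\log(e+\eta\sqrt n)$.

From each of the $c+1$ samples, take three disjoint subsamples whose sizes are independent Poisson variables of mean $\nu=n/6$. Output $0$ if there are not enough points. For each cell $b$, define:

- $Z_b$, the number of points in $b$ among all the first subsamples;
- $S_i(b)$ and $S_i'(b)$, the sums of $\Phi$ over the points in $b$ of the second and third subsamples of class $i$;
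- $S_Q'(b)$, the corresponding sum for the third target subsample.

Set
$$\hat A_{ij}=\frac1\nu\sum_bg(Z_b)\langle S_i(b),S_j'(b)\rangle,\qquad \hat q_i=\frac1\nu\sum_bg(Z_b)\langle S_i(b),S_Q'(b)\rangle,$$
$$\hat\alpha\in\arg\min_{\alpha\in\Delta}\|\hat A\alpha-\hat q\|. \tag{1}$$
Like DFM, this is a convex quadratic programme in dimension $c$. Splitting the samples removes the interaction of a point with itself. The factor $1/(k+1)$ damps crowded cells, and the binomial term reduces the effect of the exceptional mass.

## 3 Theoretical guarantees

All proofs are in Appendix A. In Theorems 1 and 2, $\mathcal X=[0,1]^d$ and $c\ge2$, and constants may depend on $c,d,\lambda,\Phi$ only. The lower bounds need the model to be non-degenerate, so we assume:

**(Reg)** $\Phi$ is continuous at some points $x_1,\dots,x_c$, and the Gram matrix of $\Phi(x_1),\dots,\Phi(x_c)$ has smallest eigenvalue at least $16\lambda$.

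For small enough $\lambda$, this holds for a Gaussian kernel and for any classifier whose $c$ decision regions have interior points.

**Theorem 1.** *For all $n\ge1$, $\gamma\in(0,1]$ and $\eta\in[0,1]$,*
$$\mathcal R^*\asymp\min\left\{1,\ \Big(\eta+\frac1{\sqrt n}\Big)\Big(1+\frac{1}{n\gamma^d\log(e+\eta\sqrt n)}\Big)\right\}.$$
*The estimator (1) attains this rate.*

For $\eta=0$, the parametric rate holds exactly when $\gamma\gtrsim n^{-1/d}$, and consistency holds exactly when $\gamma\gg n^{-3/(2d)}$. Between these two scales, the contaminated points can be counted but not identified (Remark 1 in the appendix). If $\eta$ is unknown, the same proof with $L=0$ loses only the logarithm.

### 3.1 The limits of fixed feature maps

**Theorem 2.** *(i) The map $\Psi(x)=(\Phi(x)\mathbf 1_b(x))_b$, indexed by the cells, satisfies*
$$\mathcal R(\Psi)\lesssim\sqrt{(\eta+1/n)/\gamma^d}.$$
*(ii) There is $\kappa>0$ such that, if $\gamma^d\le\kappa(\eta+1/n)$, then $\mathcal R(\Psi)\ge\kappa$ for every feature map $\Psi$, bounded or not.*

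Part (ii) covers every fixed kernel, bandwidth and classifier, and every realisation of random Fourier features.

### 3.2 High dimension

In high dimension, the natural case is a contamination slightly farther from the source than two typical points are from each other. Let $\mathcal X$ be the unit sphere of $\ell^2$, with $\eta=0$ and $\gamma^2=2+2\tau$, where $0<\tau\le1/2$. Then (Sep) says that $\langle x,y\rangle\le-\tau$ for source points $x$ and contaminating points $y$. One source class is enough to exhibit the gap, so take $c=1$, $\Phi\equiv1$ and $\lambda=1$.

**Theorem 3.** *In this setting,*
$$\mathcal R^*\le\frac{1+1/\tau}{n+1}+\frac1{2\sqrt n}.$$
*Fix a sufficiently small $\kappa>0$. As $\tau\to0$, the smallest $n$ for which some feature map of constant norm has $\mathcal R(\Psi)\le\kappa$ is $\exp(\Theta(\tau^{-1/2}))$. For the Gaussian kernel with the best bandwidth, it is $\exp(\Theta(\tau^{-1}))$.*

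The Gaussian, energy, Fourier and classifier features of [1] all have constant norm on a sphere.

### 3.3 Comparison to related literature

The table gives the conditions for reaching a small constant error. Its middle column concerns the estimators of [1] themselves, so a sharper analysis of them cannot close these gaps.

| Quantity | Best DFM | Best estimator |
|---|---|---|
| Sample size on the cube, $\eta=0$ | $\Theta(\gamma^{-d})$ | $\Theta(\gamma^{-2d/3})$ |
| Tolerated $\eta$ on the cube, $n\to\infty$ | $\Theta(\gamma^d)$ | $\Theta(1)$ |
| Sample size on the sphere | $e^{\Theta(1/\sqrt\tau)}$ (constant norm) | $O(1/\tau)$ |

## 4 Conclusion

We have determined how the distance to an unknown contamination governs quantification, and how much a fixed feature map loses. Three questions remain open: the sharp dependence on $c$, on $\lambda$ and on unequal sample sizes; adaptation to an unknown $\gamma$; and the performance of DFM with a data-dependent feature map, which Theorems 2 and 3 do not cover.

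## A Proofs

### A.1 Theorem 1: upper bound

**Lemma 1.** *Let $Z$ be Poisson with mean $\mu$, and let $w(\mu)=\mathbb Eg(Z)$. With absolute constants,*
$$w(\mu)\asymp\min\{L+1,1/\mu\},\qquad \mathbb Eg(Z)^2\lesssim\frac{9^L}{(1+\mu)^2},\qquad \operatorname{Var}g(Z)\lesssim\frac{9^L\mu}{(1+\mu)^4}.$$

*Proof.* We have $w(0)=L+1$. For $\mu>0$, summing the series gives
$$w(\mu)=\frac{1-e^{-\mu}\mathcal L_L(\mu)}{\mu},\qquad\text{where}\quad \mathcal L_L(\mu)=\sum_j\binom Lj\frac{(-\mu)^j}{j!}$$
is the Laguerre polynomial. By [16, (5.4.1)], $e^{-\mu}\mathcal L_L(\mu)=\mathbb EJ_0(2\sqrt{\mu T})$, where $T$ has the Gamma$(L+1)$ law.

The Bessel function $J_0(s)$ is less than $1$ for $s>0$, tends to $0$ at infinity, and equals $1-s^2/4+O(s^4)$ near $0$. Hence $1-J_0(s)\asymp\min\{1,s^2\}$. Moreover $\mathbb E\min\{1,\mu T\}\asymp\min\{1,(L+1)\mu\}$, by Jensen's inequality and the Paley–Zygmund bound $\Pr(T\ge(L+1)/2)\ge1/8$. This proves the first claim.

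The binomial term of $g$ vanishes for $k\ge L$. Therefore $|g(k)|\lesssim3^L/(k+1)$ and $|g(k+1)-g(k)|\lesssim3^L/(k+1)^2$. The other two claims follow from $\mathbb E[(Z+1)\cdots(Z+r)]^{-1}\le\min\{1,\mu^{-r}\}$ and the Poisson Poincaré inequality $\operatorname{Var}g(Z)\le\mu\,\mathbb E(g(Z+1)-g(Z))^2$. ∎

The samples run out with probability at most $(c+1)e^{-n/6}\lesssim\varepsilon$. We may thus treat the subsamples as independent Poisson processes, which makes the cells independent. Let $\mu_b=\nu(Q+\sum_iP_i)(b)$, so that $\sum_b\mu_b=(c+1)\nu$. Put $A=\mathbb E\hat A$ and $q=\mathbb E\hat q$.

*Variance.* Each feature sum in cell $b$ has a mean of norm at most $\mu_b$ and total variance at most $\mu_b$. The inner product $Y$ of two independent such sums satisfies $|\mathbb EY|\le\mu_b^2$ and $\operatorname{Var}Y\le\mu_b^2+2\mu_b^3$. By Lemma 1,
$$\operatorname{Var}(g(Z_b)Y)=\mathbb Eg(Z_b)^2\,\operatorname{Var}Y+(\mathbb EY)^2\operatorname{Var}g(Z_b)\lesssim9^L\mu_b.$$
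Every entry of $\hat A$ and $\hat q$ therefore has variance $O(9^L/n)=O(\varepsilon^2)$.

*Bias.* Each cell misses $E$ or $E_0$, so
$$\sum_b\min\{P_i(b),\alpha_0^*Q_0(b)\}\le2\eta. \tag{2}$$
Since $w(\mu)\lesssim1/\mu$, it follows that
$$|q_i-(A\alpha^*)_i|\le\sum_b\nu w(\mu_b)P_i(b)\,\alpha_0^*Q_0(b)\lesssim\eta.$$

*Conditioning.* The matrix $A$ is symmetric, and $u^TAu=\sum_b\nu w(\mu_b)\|\int_b\Phi\,dP_u\|^2$. By (Id), Cauchy–Schwarz and Lemma 1,
$$\lambda\|u\|^2\le u^TAu\sum_b\frac1{\nu w(\mu_b)}\lesssim\Big(1+\frac{N}{n(L+1)}\Big)u^TAu. \tag{3}$$

By the definition of $\hat\alpha$,
$$\|A(\hat\alpha-\alpha^*)\|\le2\|\hat A\alpha^*-\hat q\|+\sqrt2\,\|\hat A-A\|.$$
The right-hand side has expectation $O(\varepsilon)$. Together with (3) and the boundedness of $\Delta$, this proves the upper bound. ∎

### A.2 Theorem 1: lower bound

We first build a small measure that cancels the low-order moments distinguishing two hypotheses. For $a>0$ and $h\in(0,1]$, put $\alpha^\pm=(1\pm h)/4$, and define measures on $\mathbb R^3$ by
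$$D^\pm=\tfrac14\delta_{(a,0,a\alpha^\pm)}+\tfrac14\delta_{(0,0,a\alpha^\mp)},\qquad D=D^+-D^-.$$

**Lemma 2.** *Suppose $a(L+1)$ is below a small absolute constant. There is a signed measure $\rho$ on $\{v:v_2=0,\ 0\le v_1\le2v_3\}$ such that*
$$\int d|\rho|\lesssim haL,\qquad\int v_3\,d|\rho|\lesssim ha^2L,\qquad\Big|\int(e^{\zeta\cdot v}-1)\,d(D-\rho)\Big|\lesssim ha^23^{-L}$$
*for all $\zeta\in\mathbb C^3$ with $\max_j|\zeta_j|\le4$.*

*Proof.* The integral of $v_1^jv_3^l$ against $D$ vanishes if $j=0$ or $l=0$, and is otherwise at most $ha^{j+l}$ in absolute value. The terms of degree above $L+1$ in $e^{\zeta\cdot v}$ thus contribute at most
$$h\sum_{k\ge L+2}(8a)^k/k!\lesssim ha^23^{-L}$$
to the integral against $D$. If $L=0$, we can take $\rho=0$.

For $L\ge1$, let $\Gamma=\{(s\theta,0,s):a\le s\le L/100,\ 0\le\theta\le2\}$. Let $f(v_1,v_3)$ be a real polynomial of degree at most $L+1$, with $f(0)=0$ and $|f|\le v_3$ on $\Gamma$. We use Markov's inequality: a polynomial $p$ of degree at most $m$ satisfies $\|p'\|_\infty\le2m^2\|p\|_\infty/|I|$ on an interval $I$.

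Fix $\theta$ and let $p(s)=f(s\theta,s)/s$. On $[0,L/100]$ we get $\|p\|_\infty\le1+200La\|p\|_\infty$, so $\|p\|_\infty\le2$. Iterating Markov's inequality bounds the coefficient of $s^{k-1}$ by $2(200L)^{k-1}/(k-1)!$.

This coefficient is a polynomial of degree at most $k$ in $\theta\in[0,2]$. Iterating Markov's inequality in $\theta$ bounds every coefficient of total degree $k$ of $f$ by
$$\frac{k^{2k}}{k!}\cdot\frac{2(200L)^{k-1}}{(k-1)!}\le2ke^{2k}(200L)^{k-1}.$$
Hence
$$\Big|\int f\,dD\Big|\le h\sum_{k\ge2}2k(k+1)e^{2k}(200L)^{k-1}a^k\lesssim ha^2L.$$

Apply the Hahn–Banach and Riesz theorems to the functional $f/v_3\mapsto\int f\,dD$ on the corresponding subspace of $C(\Gamma)$, and divide the representing measure by $v_3$. This gives $\rho$ on $\Gamma$ with $\int v_3\,d|\rho|\lesssim ha^2L$, which agrees with $D$ on all monomials of degrees $1,\dots,L+1$. The bound on its mass follows from $v_3\ge a$.

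On $\Gamma$ we have $|\zeta\cdot v|\le12v_3\le0.12L$. The terms of degree above $L+1$ in $e^{\zeta\cdot v}$ therefore sum in absolute value to at most
$$\frac{12v_3}L\sum_{j>L}(0.12e)^j\lesssim\frac{v_3\,3^{-L}}L.$$
Integrating against $|\rho|$ proves the last claim. ∎

*The term $\varepsilon$.* Take $P_i=\delta_{x_i}$. With $\alpha_0^*=0$, the problem contains the estimation of a Bernoulli parameter, so $\mathcal R^*\gtrsim n^{-1/2}$. The target $Q=\delta_{x_1}$ is compatible with $\alpha_1^*=1$, and also with $\alpha_1^*=1-\eta$ and $Q_0=\delta_{x_1}$, taking $E_0=\emptyset$. Hence
$$\mathcal R^*\gtrsim\min\{1,\varepsilon\}. \tag{4}$$
This settles the case where $\gamma$ is bounded below by a constant.

*Sites.* Choose cubes $W_1\ni x_1$ and $W_2\ni x_2$, at positive distance from each other and from $x_3,\dots,x_c$, such that $\|\Phi-\Phi(x_i)\|\le\sqrt{\lambda/c}$ on $W_i$. For small $\gamma$, each cube contains $K\asymp\gamma^{-d}$ points, called *sites*, such that all sites and $x_3,\dots,x_c$ are at mutual distance at least $\gamma$.

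Condition (Id) holds whenever $P_j=\delta_{x_j}$ for $j\ge3$, and $P_1,P_2$ are supported on $W_1\cup W_2$ with $P_i(W_i)\ge3/4$. Indeed, $\Phi(P_u)$ is then within $\sqrt\lambda\|u\|$ of $\sum_j(Mu)_j\Phi(x_j)$, where $M-I$ has at most four nonzero entries, each of size at most $1/4$. So $\|Mu\|\ge\|u\|/2$, and (Reg) applies.

*Priors.* Let $t=K/n$. We will fix a small constant $\kappa_0$, and then a large constant $C_0$. By (4), we may assume $t\ge C_0(L+1)$ and $\varepsilon\le1/C_0$. If $K>\lceil n(L+1)/\varepsilon\rceil$, discard sites until equality holds. This preserves both assumptions and ensures $t\varepsilon\le2(L+1)$. Set
$$h=\kappa_0\frac{t\varepsilon}{L+1},\qquad a=\frac{32}t.$$
It remains to prove $\mathcal R^*\gtrsim h$.

Let $\rho=\rho^+-\rho^-$ be the Jordan decomposition of the measure in Lemma 2. Let $\beta$ be the law of $(s,s,s/2)$, with $s$ standard exponential. Define
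$$\pi^\pm=D^\pm+t^{-1}\beta+\rho^\mp+r^\pm\delta_0,$$
where $r^\pm\ge0$ makes the total mass one.

Under hypothesis $\pm$, each site of $W_1$ independently receives an intensity vector $v\sim\pi^\pm$. Each site of $W_2$ receives a vector drawn from $\pi^\mp$, with its first two coordinates exchanged. Let $V_j$ be the sum of $v_j$ over all sites, and put
$$P_1=v_1/V_1,\qquad P_2=v_2/V_2,\qquad Q=v_3/V_3.$$
For $j\ge3$, put $P_j=\delta_{x_j}$ and $\alpha_j^*=0$.

*These instances lie in the model.* At every site, $v_3-\alpha^\pm v_1-\alpha^\mp v_2\ge0$. So (CLS) holds with $\alpha_1^*=\alpha^\pm V_1/V_3$ and $\alpha_2^*=\alpha^\mp V_2/V_3$. The contamination lives only on the sites drawn from the second atom of $D^+$ or $D^-$, which form $E_0$, and on the sites drawn from $\rho^+$ or $\rho^-$. Let $E$ consist of $x_3,\dots,x_c$ and all sites outside $E_0$.

The sum of $v_3$ over the sites drawn from $\rho^\pm$ has mean $O(Kha^2L)=O(\kappa_0n\eta)$, because $L\ge1$ implies $\varepsilon\le3\eta/2$. In each cube, the other sites contribute on average $8n+n$ to the cube's own class, $n$ to the other class, and $4n+n/2$ to the target. These contributions have variance $O(n)$.

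Thus, with probability at least $0.9$, the first sum is at most $n\eta$ and
$$V_1,V_2=10n(1+O(\varepsilon)),\qquad V_3=9n(1+O(\varepsilon)),\qquad P_i(W_i)=0.9+O(\varepsilon)\quad(i=1,2).$$
On this event, (Sep) and (Id) hold, and $\alpha_1^*=\frac5{18}(1\pm h)+O(\varepsilon)$. Since $h\ge\kappa_0C_0\varepsilon$, a large $C_0$ gives $\pm(\alpha_1^*-\frac5{18})\ge h/6$.

*The hypotheses are indistinguishable.* Suppose that at each site we observe three independent Poisson counts with means $v_1,v_2,v_3$. Let $m^\pm$ be their law when $v\sim\pi^\pm$. The generating function of $m^+-m^-$ at $z$ is the integral in Lemma 2, with $\zeta_j=z_j-1$. Cauchy's estimate on $|z_j|=3$ gives
$$|m^+(k)-m^-(k)|\lesssim ha^23^{-L}3^{-|k|},\qquad |k|=k_1+k_2+k_3.$$
The component $\beta$ gives
$$m^\pm(k)\ge\frac1t\,\frac{|k|!}{k_1!k_2!k_3!}\,2^{-k_3}\Big(\frac27\Big)^{|k|+1}\ge\frac2{7t}\,7^{-|k|}.$$
Since $\sum_k(7/9)^{|k|}<\infty$, the $\chi^2$ divergence at one site is $O(th^2a^49^{-L})$ in either direction. Summing over the $2nt$ sites bounds the Kullback–Leibler divergence by $O(\kappa_0^2n\varepsilon^29^{-L})=O(\kappa_0^2)$. For small $\kappa_0$, the total variation distance is at most $1/2$.

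On the event above, each of the three Poisson samples has at least $n$ points, jointly with probability at least $0.99$. Selecting $n$ of its points at random from each gives independent samples from $P_1,P_2,Q$. An estimator with worst-case risk $r$ now yields a test, by comparing $\hat\alpha_1$ with $5/18$. The two error probabilities of this test sum to at most $2(0.11+6r/h)$, and to at least $1/2$. Hence $r\gtrsim h$. ∎

### A.3 Theorem 2

**Part (i).** Here $\|\Psi\|\le1$, and Cauchy–Schwarz gives $\|\Psi(P_u)\|^2\ge\lambda\|u\|^2/N$. Use the unobserved labels to split $\hat Q=\hat Q'+\hat Q''$ into its clean and contaminated parts. For $u=\hat\alpha_\Psi-\alpha^*$, the optimality condition gives $\|\Psi(\hat P_u)\|^2\le\langle\Psi(\hat P_u),\Psi(\hat Q-\hat P_{\alpha^*})\rangle$. Therefore
$$\|\Psi(\hat P_u)\|^2\le\|\Psi(\hat Q'-\hat P_{\alpha^*})\|^2+2\sum_i\sum_b\hat P_i(b)\hat Q''(b).$$
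By (2), the right-hand side has mean $O(1/n+\eta)$. Also,
$$\mathbb E\|\Psi(\hat P_u-P_u)\|^2\le2\sum_i\mathbb E\|\Psi(\hat P_i-P_i)\|^2\lesssim1/n.$$
So $\mathbb E\|u\|^2\lesssim N(\eta+1/n)$. ∎

**Part (ii).** Suppose $\mathcal R(\Psi)<\kappa$, for a small $\kappa$ to be chosen. Let $\psi$ be $\Psi$ followed by the projection onto the orthogonal complement of $\Psi(x_2),\dots,\Psi(x_c)$.

Take $2K+1$ sites in $W_1$, with $K\asymp\gamma^{-d}$. Let $z$ be a site maximising $\|\psi\|$, and group the others in pairs $z_k^\pm$. Put $w_k=(\psi(z_k^+)-\psi(z_k^-))/2$. For $\sigma\in\{\pm1\}^K$ and $0\le s\le\eta$, let
$$U_{\sigma,s}=\frac{1-s}K\sum_k\delta_{z_k^{\sigma_k}}+s\delta_z,\qquad R=\frac14\delta_z+\frac1{4(c-1)}\sum_{j\ge2}\delta_{x_j}.$$
Take $P_1=U_{\sigma,s}$ and $P_j=\delta_{x_j}$ for $j\ge2$, with one of the two targets
$$Q^A=\tfrac12U_{\sigma,s}+R,\qquad Q^B=\tfrac14U_{\sigma,s}+\tfrac14U_{-\sigma,s}+R.$$
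Both instances lie in the model, with $E_0=\{z\}\cup\{z_k^{-\sigma_k}\}_k$. The value of $\alpha_1^*$ is $1/2$ for $Q^A$ and $1/4$ for $Q^B$.

Call a run *successful* if all minimisers are within $1/(16c)$ of $\alpha^*$. This has probability at least $1-16c\kappa$. On success, all minimisers are interior to $\Delta$, so the unconstrained least squares problem has a unique solution, equal to $\hat\alpha_\Psi$. Writing $v=\psi(\hat P_1)$ and $y=\psi(\hat Q)$, we get $v\ne0$ and
$$(\hat\alpha_\Psi)_1=\langle v,y\rangle/\|v\|^2.$$
If both targets succeed with the same source sample, their first coordinates differ by at least $1/8$. Thus
$$0<\|v\|\le8\|y^A-y^B\|. \tag{5}$$

*Case 1: $\theta=n/K\le10^{-6}$.* Take $s=0$ and $\sigma$ uniformly random. Source point $j$ of class 1 draws a uniform pair index $k_j$ and takes the sign $\sigma_{k_j}$.

We couple the two target samples. With probability $1/2$, a target point is drawn from $2R$ and is the same in both. Otherwise it draws a uniform pair index $l$, and takes the sign $\sigma_l$ in sample $A$. In sample $B$ it also takes $\sigma_l$, unless $l$ was already drawn by a source point or an earlier target point. In that case we call it *repeated* and give it a fresh random sign.

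Given the indices and the source sample, the signs in sample $B$ are independent and uniform. Both experiments therefore have the correct law, averaged over $\sigma$. So (5) holds with probability at least $1-32c\kappa$.

Let $c_k$ count the repeated points in pair $k$, and let $N_k$ count all draws of index $k$. Then $\mathbb Ec_k^2\le\mathbb EN_k(N_k-1)\le4\theta^2$. The vector $Y=n(y^A-y^B)$ satisfies
$$\mathbb E[\|Y\|^2\mid\text{indices}]\le2\sum_kc_k^2\|w_k\|^2.$$
If fewer than $8/\theta$ of the $w_k$ are nonzero, then $\Pr(Y\ne0)\le32\theta$, contradicting (5).

Otherwise, by continuity, there is $r>0$ with $\sum_k\min\{\|w_k\|^2,r\}=8r/\theta$. Since the $c_k$ are integers, Jensen's inequality gives
$$\mathbb E\min\{\|Y\|^2,r\}\le2\sum_k\mathbb Ec_k^2\,\min\{\|w_k\|^2,r\}\le64\theta r.$$
Hence $\Pr(\|Y\|^2\ge r/64)\le4096\,\theta$.

On the other hand, $\sum_{j\le n}\min\{\|w_{k_j}\|^2,r\}$ has mean $8r$ and variance at most $8r^2$. It is therefore at least $4r$ with probability at least $1/2$. Given the indices, $nv$ is a fixed vector plus a Rademacher sum. The second moment of its norm is at least $\sum_j\|w_{k_j}\|^2$, and the fourth moment is at most three times the square of the second. By Paley–Zygmund, $\Pr(\|nv\|^2\ge2r)\ge1/24$.

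So (5) fails with probability at least $1/24-4096\,\theta>1/30$. This is a contradiction for small $\kappa$.

*Case 2: $n>10^{-6}K$.* Let $C_1$ be a large constant. For small enough $\kappa$, the hypothesis gives $\eta\ge C_1/K$ and $K\ge C_1^2$. The implied constants below do not depend on $C_1$.

By (5), $\psi(z)\neq0$, so we rescale to have $\|\psi(z)\|=1$. Each empirical mean of $\psi$ is then within $O(K^{-1/2})$ of its expectation with probability at least $0.99$. Fix $\sigma$ with $\|\sum_k\sigma_kw_k\|\le\sqrt K$, which exists by averaging. Then $\|\psi(Q^A-Q^B)\|\le K^{-1/2}$, and (5) with $s=0$ yields
$$\|\psi(U_{\sigma,0})\|\lesssim K^{-1/2}.$$

Now use the target $Q^A$ with $s\in\{0,C_1/K\}$, and write $v_s$ for $v$. Note that $s\le K^{-1/2}$. With probability at least $0.9$,
$$\|v_s\|\lesssim K^{-1/2},\qquad\|y-\psi(z)/4\|\lesssim K^{-1/2},\qquad|\langle v_s,y\rangle|\le\|v_s\|^2,$$
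where the last inequality comes from success. These imply $|\langle v_s,\psi(z)\rangle|\lesssim1/K$.

Couple the two source samples by replacing each point independently by $z$ with probability $s=C_1/K$. Then $\langle v_s-v_0,\psi(z)\rangle$ has mean at least $s/2$ and variance at most $4s/n\lesssim C_1/K^2$. Chebyshev's inequality gives $C_1\lesssim1+\sqrt{C_1}$, which is false for large $C_1$. ∎

**Remark 1.** The target $Q^B$ does not depend on $\sigma$. For uniform $\sigma$ and $s=0$, a target point in a pair missed by the source sample is thus contaminated with probability exactly $1/2$, given all the data. When $n\gamma^d\to0$, about half of the target points are of this kind.

### A.4 Theorem 3

**Upper bounds.** Estimate $\alpha^*$ by the fraction of target points at distance less than $\gamma$ from some source point. No contaminated point is counted. If $m$ unit vectors have pairwise inner products at most $-\tau$, expanding the squared norm of their sum gives Rankin's bound $m\le1+1/\tau$. Among $n+1$ independent points from $P_1$, at most $1+1/\tau$ are therefore at distance at least $\gamma$ from all the others. By the usual leave-one-out argument, a clean point is missed with probability at most $(1+1/\tau)/(n+1)$. The binomial fluctuation adds at most $1/(2\sqrt n)$.

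For DFM, let $k$ be a power series with nonnegative coefficients and $0<k(0)\le k(1)<\infty$. The kernel $k(\langle x,y\rangle)$ has a feature map of constant norm, with $\|\Psi(\hat P_1)\|^2\ge k(0)$. The estimate is $\langle\Psi(\hat P_1),\Psi(\hat Q)\rangle/\|\Psi(\hat P_1)\|^2$, clipped to $[0,1]$. Splitting $\hat Q$ into its clean and contaminated parts gives
$$\mathcal R(\Psi)\le\sqrt{\frac{2k(1)}{nk(0)}}+\frac{\max_{[-1,-\tau]}|k|}{k(0)}.$$

Take $k(t)=T_m(1+2\tau+2t)$, where $T_m$ is the Chebyshev polynomial. Its roots are negative, so its coefficients are nonnegative. Moreover $|k|\le1$ on $[-1,-\tau]$, $k(0)\ge(1+2\sqrt\tau)^m/2$ and $k(1)\le8^m$. Choosing $m\asymp\tau^{-1/2}$ gives the first sample size. For the Gaussian kernel $k(t)=e^{\omega(t-1)}$, choose $\omega\asymp1/\tau$.

**Lower bounds.** We need two lemmas. The first passes from the risk to the population embeddings.

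**Lemma 3.** *Suppose $\|\Psi\|\equiv1$ and $\mathcal R(\Psi)\le\kappa$, with $\kappa$ small enough. For every distribution $P$ and every $y\in\mathcal X$ such that $\langle x,y\rangle\le-\tau$ for $P$-almost all $x$,*
$$\max\{1/n,\ |\langle\Psi(P),\Psi(y)\rangle|\}\le\|\Psi(P)\|^2/10.$$

*Proof.* Here $o(1)$ denotes a quantity that tends to zero with $\kappa$, uniformly in everything else. The Bernoulli lower bound on two antipodal points gives $1/n=o(1)$. Let $\mu=\|\Psi(P)\|$ and $v=\Psi(\hat P)$, so that $\mathbb E\|v\|^4\lesssim(\mu^2+1/n)^2$.

First take $P_1=Q=P$. The variable $\|v\|^2-\langle v,\Psi(\hat Q)\rangle$ has mean $(1-\mu^2)/n$. It is at most $\sqrt\kappa\|v\|^2$ outside an event of probability at most $\sqrt\kappa$. Cauchy–Schwarz gives $(1-\mu^2)/n\le o(1)(\mu^2+1/n)$, so $1/n=o(1)\mu^2$.

Next take $Q=(P+\delta_y)/2$. Then $\Psi(\hat Q)=v/2+\xi+p\Psi(y)$, where $p$ is the contaminated fraction of the sample and $\mathbb E\|\xi\|^2\lesssim1/n$. With probability $1-o(1)$,
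$$\|v\|\le2\mu,\qquad\|\xi\|=o(1)\mu,\qquad p\ge\tfrac14,\qquad|\langle v,\Psi(\hat Q)-v/2\rangle|\le\sqrt\kappa\|v\|^2.$$
On this event, $S=n\langle v,\Psi(y)\rangle$ satisfies $|S|\le B$, for a number $B=o(1)n\mu^2$.

The variable $S$ is a sum of independent terms bounded by $1$. For an independent copy $S'$, we thus have $\mathbb E(S-S')^4\lesssim(1+\operatorname{Var}S)^2$. By Cauchy–Schwarz,
$$2\operatorname{Var}S=\mathbb E(S-S')^2\le4B^2+o(1)(1+\operatorname{Var}S).$$
So $\operatorname{Var}S\lesssim B^2+1$, and Chebyshev's inequality gives $|\mathbb ES|\lesssim B+1=o(1)n\mu^2$. ∎

The second lemma uses the slit-disc argument behind the classical $\cos\pi\rho$ theorem.

**Lemma 4.** *Let $k(z)=\sum_ja_jz^j$ with $a_j\ge0$ and $k(1)=1$. Suppose $|k(-t)|\le k(t^2)/e$ for all $t\in[\tau,1/2]$. Then, for small $\tau$, $\log(1/k(\tau^2))\gtrsim\tau^{-1/2}$.*

*Proof.* On $[\tau^2,1]$, the function $M(r)=\log(k(r)/k(\tau^2))$ is nonnegative, nondecreasing and convex in $\log r$. Put
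$$\Lambda=\max_{\tau^2\le r\le1}\frac{1+M(r)}{\sqrt{r+\tau}}\ge\frac1{\sqrt{2\tau}}.$$
The function $u(w)=1+\log|k(w-\tau)/k(\tau^2)|$ is subharmonic and at most $1+M(1)$ on the disc $|w|\le1/16$. On the negative radius, $u(-s)\le M((s+\tau)^2)$.

The square root maps the disc, slit along this radius, to a half-disc. Seen from $w>0$, the circle has harmonic measure $\frac4\pi\arctan(4\sqrt w)$. By comparison with the half-plane, harmonic measure on the slit has density at most $\sqrt w/(\pi\sqrt s(s+w))$. Evaluating at $w=r+\tau$ gives
$$\frac{1+M(r)}{\sqrt{r+\tau}}\le\frac{16}\pi(1+M(1))+\frac1\pi\int_0^{1/16}\frac{M((s+\tau)^2)}{\sqrt s\,(s+\tau)}\,ds. \tag{6}$$
This inequality is trivially true when $r+\tau\ge1/16$.

Let $t=s+\tau$. If $t^2\ge\tau$, then $M(t^2)\le\sqrt2\Lambda t$. If $t^2\le\tau$, convexity gives
$$M(t^2)\le\frac{2\log(t/\tau)}{\log(1/\tau)}M(\tau)\le\frac{2\log(t/\tau)}{\log(1/\tau)}\Lambda\sqrt{2\tau}.$$
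The last term of (6) is therefore at most
$$\Lambda\left(\frac{\sqrt2}{2\pi}+\frac{2\sqrt2}{\pi\log(1/\tau)}\int_0^\infty\frac{\log(1+x)}{\sqrt x(1+x)}\,dx\right)\le\frac\Lambda2$$
for small $\tau$. Maximising (6) over $r$ gives $1+M(1)\gtrsim\Lambda\gtrsim\tau^{-1/2}$. ∎

Now suppose $\mathcal R(\Psi)\le\kappa$, and rescale so that $\|\Psi\|\equiv1$. Restrict $\Psi$ to a sphere $S^{d-1}\subset\mathcal X$. Let $a_j$ be the squared $L^2$ norm of its spherical harmonic component of degree $j$, so that $\sum_ja_j=1$. Let $P_{y,t}$ be uniform on $\{x\in S^{d-1}:\langle x,y\rangle=-t\}$.

By the Funk–Hecke and Laplace formulas [17, Chapter 2], averaging against $P_{y,t}$ multiplies harmonics of degree $j$ by
$$G_j(-t)=\mathbb E\big(-t+i\sqrt{1-t^2}\,\xi\big)^j,$$
where $\xi$ is one coordinate of a uniform point of $S^{d-2}$. For uniform $y$, this gives
$$\mathbb E\langle\Psi(P_{y,t}),\Psi(y)\rangle=\sum_ja_jG_j(-t),\qquad\mathbb E\|\Psi(P_{y,t})\|^2=\sum_ja_jG_j(-t)^2.$$

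For $|z|\le1$ and $0\le t\le1/2$, we have $|z^j-(-t)^j|\le2|z+t|$. Hence $|G_j(-t)-(-t)^j|\le2/\sqrt{d-1}$ for all $j$. With $k(z)=\sum_ja_jz^j$, the two expectations above are within $4/\sqrt{d-1}$ of $k(-t)$ and $k(t^2)$ respectively.

Choose $d$ so that this error is at most $1/n$, and average Lemma 3 over $y$. We obtain
$$k(\tau^2)\ge1/n,\qquad|k(-t)|\le k(t^2)/e\quad\text{for }\tau\le t\le1/2.$$
Lemma 4 now gives $\log n\gtrsim\tau^{-1/2}$.

For the Gaussian kernel, $\langle\Psi(P_{y,\tau}),\Psi(y)\rangle=e^{-\omega(1+\tau)}$, while $\|\Psi(P_{y,\tau})\|^2\to e^{-\omega(1-\tau^2)}$ as $d\to\infty$. Lemma 3 forces $\omega(\tau+\tau^2)\ge1$ and $n\ge e^{\omega(1-\tau^2)}$. Therefore $n\ge e^{(1-\tau)/\tau}$. ∎
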